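# Accelerated and High-Probability Convergence of Momentum Particle Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum Particle Descent (MPD) fits a latent variable model by evolving a parameter and $M$ particles under damped Hamiltonian dynamics. The existing convergence theorem covers only the limit of infinitely many particles and zero step size. It requires a global log Sobolev inequality, and it shows no acceleration. We prove a theorem for the discrete, finite-particle algorithm. Under the same assumptions on the model, and for any momentum parameters, the error decays exponentially to a floor of order $d_\theta/M+h^2d_x$, where $h$ is the step size. With suitable friction, the rate is of order $\lambda/\sqrt{\lambda+\kappa}$, where $\lambda$ is the log Sobolev constant and $\kappa$ measures the departure from log-concavity. A further error $u$ has probability at most $e^{-cMu}$, with $c$ independent of the model, the dimension and the time. We also allow the log Sobolev inequality to hold on only one well of the likelihood. This covers multimodal models, at the unaccelerated rate and for times exponential in $M$.

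## 1. Introduction

A latent variable model $p_\theta(y,x)$ links fixed data $y$ to an unobserved $x\in\mathbb R^{d_x}$ through a parameter $\theta\in\mathbb R^{d_\theta}$. We seek a maximizer of $p_\theta(y)=\int p_\theta(y,x)\,dx$. Write $\ell(\theta,x):=\log p_\theta(y,x)$. We assume that $\sup_\theta p_\theta(y)$ is finite, and we add a constant to $\ell$ to make it equal to one. Then $f(\theta):=-\log p_\theta(y)\ge0$ is the optimality gap. It is the infimum over $q$ of the free energy

$$\mathcal E(\theta,q):=\int(\log q-\ell(\theta,\cdot))\,dq=f(\theta)+\mathsf{KL}(q,p_\theta(\cdot|y)).\tag{1}$$

Kuntz et al. (2023) discretized the gradient flow of $\mathcal E$ to obtain particle gradient descent (PGD). Lim et al. (2024) added momentum to both variables and obtained MPD. Their main theorem assumes that $\nabla\ell$ is $K$-Lipschitz and that $\mathcal E$ satisfies a log Sobolev inequality with constant $\lambda$. For momentum parameters satisfying a system of inequalities, it gives exponential convergence of the continuous-time, infinite-particle flow. In the unit-mass time scale used below, the tunings they exhibit have rates of order $\lambda/\sqrt K$.

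This leaves three gaps. The theorem does not cover the algorithm itself, its rate is not accelerated, and its global inequality forces every stationary point of the likelihood to be a global maximizer.

Later work addresses the first two gaps separately, for related dynamics. Caprio et al. (2025) and Valsecchi Oliva and Akyildiz (2024) bound the errors of discrete particle algorithms when $\ell$ is strongly concave. Lu (2026) and Monmarché (2026a) obtain the rate $\sqrt\lambda$ for continuous-time kinetic Langevin dynamics under convexity.

We address all three gaps in one theorem. Our contributions are:

1. An error bound for MPD with finitely many particles and positive step size. It is uniform in time, needs no concavity, and allows all momentum parameters.
2. The rate $\lambda/\sqrt{\lambda+\kappa}$ for this algorithm. For log-concave models this is the optimal order $\sqrt\lambda$.
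3. An exponential tail bound whose exponent does not depend on the model.
4. Convergence under a log Sobolev inequality that is local in $\theta$, together with an exponential bound on the probability of leaving the well.

Section 2 recalls the algorithm and states our assumptions. Section 3 states the theorem, Section 4 gives examples, and Section 5 discusses limitations. The theorem is proved in the appendices.

## 2. Background

### 2.1 The Momentum-Enriched Flow and MPD

Let $\varphi$ be the standard Gaussian density. The momentum-enriched free energy is

$$\mathcal F(\theta,m,q):=\int\log\frac{q(x,u)}{e^{\ell(\theta,x)}\varphi(u)}\,q(dx,du)+\frac12|m|^2\ \ge\ f(\theta).$$

Fix frictions $\gamma_\theta,\gamma_x>0$ and a step size $h$. For $t\in[kh,(k+1)h)$, put $t_-=kh$, $t_+=(k+1)h$ and $\bar\theta_t=\theta_{t_-}+\gamma_\theta^{-1}(1-e^{-\gamma_\theta h})m_{t_-}$. The iterates of MPD, including its gradient correction, are the values at the times $kh$ of the solution to

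$$\begin{aligned}
d\theta_t&=m_t\,dt,& dm_t&=\Big[\frac1M\sum_{i=1}^M\nabla_\theta\ell(\bar\theta_t,X^i_{t_-})-\gamma_\theta m_t\Big]dt,\\
dX^i_t&=U^i_t\,dt,& dU^i_t&=\big[\nabla_x\ell(\theta_{t_+},X^i_{t_-})-\gamma_xU^i_t\big]dt+\sqrt{2\gamma_x}\,dW^i_t.
\end{aligned}\tag{2}$$

The drift is adapted, because $\theta_{t_+}$ is a function of the state at time $t_-$. We take $(\theta_0,m_0)$ deterministic and draw the $(X_0^i,U_0^i)$ independently from a law $q_0$ with finite second moment.

We allow $h=0$, which means $t_\pm=t$. We also allow $M=\infty$, which means that the average is replaced by an expectation. In that case $\theta_t$ is deterministic and the particles are independent with a common law $q_t$. The case $(M,h)=(\infty,0)$ is the flow studied by Lim et al. (2024).

They also use inverse masses $\eta_\theta,\eta_x$, which we have set to one. This loses no generality. Dividing each position by the corresponding $\sqrt\eta$ and multiplying its momentum by $\sqrt\eta$ gives (2). The constants $(K,\kappa,\lambda,\gamma_\theta,\gamma_x)$ then become $(\eta_+K,\eta_+\kappa,\eta_-\lambda,\gamma_\theta\eta_\theta,\gamma_x\eta_x)$, where $\eta_-$ and $\eta_+$ are the smaller and larger inverse mass.

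### 2.2 Assumptions

**Assumption 1** ($K$-Lipschitz gradient). *The gradient of $\ell$ is $K$-Lipschitz.*

We write $\kappa\ge0$ for any number such that $\ell-\frac\kappa2|\cdot|^2$ is concave. Every $\kappa\ge K$ qualifies, so this is not an additional hypothesis.

**Assumption 2** (Log Sobolev inequality on $\Theta$). *There are a nonempty closed set $\Theta\subseteq\mathbb R^{d_\theta}$ and $\lambda>0$ such that*

$$2\lambda\,\mathcal E(\theta,q)\le\|\nabla\mathcal E(\theta,q)\|_q^2:=\Big|\int\nabla_\theta\ell(\theta,\cdot)\,dq\Big|^2+\int|\nabla\log q-\nabla_x\ell(\theta,\cdot)|^2dq$$

*for all $\theta\in\Theta$ and all $q$ with finite second moment and Fisher information.*

Lim et al. (2024) assume this with $\Theta=\mathbb R^{d_\theta}$. Necessarily $\lambda\le K$; see Appendix A.

## 3. Convergence of Momentum Particle Descent

The free energy of an empirical measure is infinite, and $\theta_t$ receives no noise of its own. We therefore work with the joint law of *half* of the particles and a slightly blurred copy of the parameter. This subsystem is a kinetic Langevin diffusion with a small error in its drift. The unused half of the particles lets us transfer Assumption 2 to it.

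Our Lyapunov function is the subsystem's free energy plus a multiple of the time derivative of a Moreau envelope. Its decay is stable under arbitrary square-integrable changes of drift. Conditioning the algorithm on an event is such a change, and this yields both the tail bound and the localization.

Let $\gamma_-$ and $\gamma_+$ be the smaller and larger friction, and set

$$r:=\frac{\gamma_-\lambda}{2(\gamma_-\gamma_++2\kappa+4\lambda)},\qquad
\varepsilon:=\frac{Kd_\theta/M+K^2h^2d_x}{\gamma_-r},\qquad
\beta:=\frac{K/M+K^2h^2}{\gamma_-r}.$$

Let $\tau:=\inf\{t\ge0:\theta_t\notin\Theta\text{ or }\bar\theta_t\notin\Theta\}$, so that $\tau=\infty$ when $\Theta=\mathbb R^{d_\theta}$. Write $\mathcal F_0:=\mathcal F(\theta_0,m_0,q_0)$. This is the mean of

$$\hat{\mathcal F}_0:=\frac1M\sum_{i=1}^M\log\frac{q_0(X_0^i,U_0^i)}{e^{\ell(\theta_0,X_0^i)}\varphi(U_0^i)}+\frac12|m_0|^2.$$

Finally, let $\hat q_t$ be the conditional law of $(X^1_t,U^1_t)$ given the sum of $\theta_t$ and an independent $\mathcal N(0,I/(K\lfloor M/2\rfloor))$ variable. For $M=\infty$, set $\hat{\mathcal F}_0=\mathcal F_0$ and $\hat q_t=q_t$.

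**Theorem 1** (Convergence of MPD). *There are universal constants $c,C>0$ with the following property. Let Assumptions 1 and 2 hold, and take $\kappa\ge CK$ if $\Theta\ne\mathbb R^{d_\theta}$. Let $\gamma_\theta,\gamma_x>0$, $2\le M\le\infty$ and $h\ge0$ satisfy $\beta\le c$. Suppose that $\theta_0\in\Theta$ and $\mathcal F_0<\infty$. Then the following hold for every $t\ge0$.*

*(a) If $\tau\ge t$ almost surely, then*

$$\mathbb Ef(\theta_t)\le\mathbb E\mathcal F(\theta_t,m_t,\hat q_t)\le C\big(e^{-rt}\mathcal F_0+\varepsilon\big).$$

*(b) For every $u>0$,*

$$\mathbb P\Big(\tau\ge t,\ f(\theta_t)>C\big[e^{-rt}(\hat{\mathcal F}_0)_++\varepsilon+u\big]\Big)\le\exp\Big(-\frac{\gamma_-}{\gamma_x}Mu\Big).$$

*(c) Suppose that $f\ge R>0$ on $\partial\Theta$. If $a\in(0,1)$, $\beta\le ca^2$ and $\varepsilon\le ca^2R$, then*

$$\mathbb P\big(\tau\le t,\ \hat{\mathcal F}_0\le(1-a)R\big)\le\Big(1+\frac{20\sqrt K\,t}a\Big)\exp\Big(-ca^2\frac{\gamma_-}{\gamma_x}MR\Big).$$

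*Proof.* See Appendix D. ∎

**The flow.** For $(M,h)=(\infty,0)$, parts (a) and (c) give

$$f(\theta_t)\le\mathcal F(\theta_t,m_t,q_t)\le Ce^{-rt}\mathcal F_0\qquad\text{for all }t\ge0,$$

provided that $\Theta=\mathbb R^{d_\theta}$ or $\mathcal F_0<\inf_{\partial\Theta}f$. Unlike the bound of Lim et al. (2024), this does not involve the Fisher information of $q_0$. Their two explicit tunings have $\eta_\theta=\eta_x=2K$ and $(\gamma_x,\gamma_\theta)=(\frac32,3)$ or $(\frac65,\frac52)$, with rates $\lambda/10$ and $\lambda/30$. After the rescaling of Section 2.1, our rate is at least $\lambda/10$ for both, even with $\kappa=K$.

**The algorithm.** Choosing $\gamma_\theta=\gamma_x=\sqrt{2\kappa+4\lambda}$ gives

$$r=\frac{\lambda}{4\sqrt{2\kappa+4\lambda}},\qquad\varepsilon=\frac4\lambda\Big(\frac{Kd_\theta}M+K^2h^2d_x\Big).$$

Suppose that $\Theta=\mathbb R^{d_\theta}$. Log-concave models then have $r=\sqrt\lambda/8$. In general, an expected gap $\epsilon\le1$ is reached with

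$$O\Big(\frac{Kd_\theta}{\lambda\epsilon}\Big)\text{ particles}\qquad\text{and}\qquad O\Big(\frac K\lambda\sqrt{1+\frac\kappa\lambda}\,\sqrt{\frac{d_x}\epsilon}\,\log\Big(2+\frac{\mathcal F_0}\epsilon\Big)\Big)\text{ steps}.$$

The number of particles does not depend on $d_x$. In (b), taking $u=\epsilon$ with failure probability $p$ costs only $O(\epsilon^{-1}\log(1/p))$ additional particles.

## 4. Examples

### 4.1 Multimodal Likelihoods

The following criterion uses the two-scale argument of Grunewald et al. (2009).

**Proposition 2.** *Let Assumption 1 hold. Suppose that, for each $\theta\in\Theta$, we have $|\nabla f(\theta)|^2\ge2\lambda_1f(\theta)$ and the posterior $p_\theta(\cdot|y)$ satisfies the usual log Sobolev inequality with constant $\lambda_2$. Then Assumption 2 holds with $\lambda^{-1}=\lambda_2^{-1}+(1+K^2/\lambda_2^2)/\lambda_1$.*

*Proof.* Let $J$ be the Fisher information of $q$ relative to the posterior. By Otto and Villani (2000), $\mathsf W_2(q,p_\theta(\cdot|y))\le\sqrt J/\lambda_2$. The exponential moment bound in the proof of Lemma 3 justifies $\nabla f=-\int\nabla_\theta\ell\,dp_\theta(\cdot|y)$. Hence $|\nabla f|\le|\nabla_\theta\mathcal E|+K\sqrt J/\lambda_2$. Insert this into $2\mathcal E\le|\nabla f|^2/\lambda_1+J/\lambda_2$ and apply Cauchy–Schwarz. ∎

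Consider $\ell=-\frac12|x|^2-\frac12|y-G(\theta,x)|^2+\text{const}$, where the decoder $G$ is $C^2$ and bounded together with its first two derivatives. The posteriors are bounded perturbations of a Gaussian, so they satisfy a uniform log Sobolev inequality.

Let $\Theta$ be a compact connected component of $\{f\le R\}$ in which every critical point of $f$ is a nondegenerate global minimizer. Compactness provides $\lambda_1>0$, and $f=R$ on $\partial\Theta$, so Theorem 1 applies. The global inequality, in contrast, fails as soon as $f$ has a single non-optimal critical point.

A well whose minimum is only local can be treated in the same way. Subtract from $\ell$ a smooth function of $\theta$ that vanishes near $\Theta$ and makes this minimum global. This increases $K$ but leaves the path of $\theta$ unchanged up to time $\tau$.

### 4.2 Gaussian Models and Sharpness

We omit additive constants in $\ell$.

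**The rate.** For $\ell=-\frac\lambda2(|\theta|^2+|x|^2)$ and $h=0$, we have $\ddot\theta+\gamma_\theta\dot\theta+\lambda\theta=0$. The characteristic roots have product $\lambda$, so no friction gives $\mathcal F$ a worst-case rate above $2\sqrt\lambda$.

**The particle number and the tail.** Let $d_x=d_\theta$, $h=0$ and $\ell=-\frac12|x-\theta|^2-\frac12|x|^2$, so that $f=|\theta|^2/4$. The parameter, its momentum and the particle means solve a linear SDE with noise amplitude $\sqrt{2\gamma_x/M}$. The response of $\theta$ to a unit impulse in the mean particle momentum is $s^3/6+O(s^4)$ after time $s$, which is not identically zero.

Thus, for $t\ge1$, $\theta_t$ has an independent isotropic Gaussian component of variance at least $v/M$ per coordinate, where $v>0$ depends only on the frictions. It follows that

$$\mathbb Ef(\theta_t)\ge\frac{vd_\theta}{4M},\qquad\mathbb P(f(\theta_t)>u)\ge\mathbb P\big(|\mathcal N(0,1)|>2\sqrt{Mu/v}\big).$$

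**The step size.** For $\ell=-\frac12(|\theta|^2+|x|^2)$, each coordinate of $(X^i,U^i)$ follows a linear recursion. Its matrix $A_h$ and noise covariance $Q_h$ satisfy

$$A_h=I+h\begin{pmatrix}0&1\\-1&-\gamma_x\end{pmatrix}+O(h^2),\qquad A_hA_h^\top+Q_h=I+h^2\begin{pmatrix}0&0\\0&1\end{pmatrix}+O(h^3).$$

The stationary covariance, which solves $\Sigma=A_h\Sigma A_h^\top+Q_h$, is therefore $(1+h/(2\gamma_x))I+O(h^2)$. The stationary value of $\mathcal F$ is $d_xh^2(1+O(h))/(8\gamma_x^2)$.

So, for fixed $K$, $\lambda$ and frictions, both terms of $\varepsilon$ have the right order in the bound on $\mathcal F$.

## 5. Conclusion, Limitations, and Future Work

We have shown that MPD converges exponentially, in mean and with high probability, up to errors of the correct order in $M$ and $h$.

Several questions remain. When $\Theta$ is a proper subset, our rate is of order $\lambda/\sqrt K$ and so is not accelerated. We do not know whether the factor $K/\lambda$ in the particle error is necessary. We have kept the global Lipschitz assumption, and we do not treat subsampling or adaptive preconditioning.

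## References

- Akyildiz, Ö. D., Crucinio, F. R., Girolami, M., Johnston, T., and Sabanis, S. (2025). Interacting particle Langevin algorithm for maximum marginal likelihood estimation. *ESAIM: PS*, 29.
- Ambrosio, L., Gigli, N., and Savaré, G. (2005). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.
- Caprio, R., Kuntz, J., Power, S., and Johansen, A. M. (2025). Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. *JMLR*, 26(103).
- Chen, F., Ren, Z., and Wang, S. (2022). Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.
- Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29.
- Gentil, I., Léonard, C., and Ripani, L. (2017). About the analogy between optimal transport and minimal entropy. *Ann. Fac. Sci. Toulouse*, 26.
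- Grunewald, N., Otto, F., Villani, C., and Westdickenberg, M. G. (2009). A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. IHP Probab. Stat.*, 45.
- Kuntz, J., Lim, J. N., and Johansen, A. M. (2023). Particle algorithms for maximum likelihood training of latent variable models. *AISTATS*.
- Léonard, C. (2012). Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*.
- Li, B. and Lu, J. (2026). Space-time HWI inequalities and the Wasserstein current for kinetic equations. arXiv:2611.04831.
- Lim, J. N., Kuntz, J., Power, S., and Johansen, A. M. (2024). Momentum particle maximum likelihood. *ICML*. arXiv:2312.07335.
- Lu, J. (2026). A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 32.
- Mitra, Srinivasan, Wang, and Wibisono (2026). Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902.
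- Monmarché, P. (2026a). Nesterov acceleration for the Wasserstein minimization of displacement-convex free energies. arXiv:2605.13186.
- Monmarché, P. (2026b). Equivalence between $N$-particle log-Sobolev inequalities and non-linear Łojasiewicz inequalities for a class of mean field systems. arXiv:2609.06574.
- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173.
- Valsecchi Oliva, P. F. and Akyildiz, Ö. D. (2024). Kinetic interacting particle Langevin Monte Carlo. arXiv:2407.05790.
- Wang, S. (2025). Large-scale concentration and relaxation for mean-field Langevin particle systems. arXiv:2508.16428.

## Appendix A. Notation and Standard Facts

We write $d=d_\theta$, $|\cdot|$ for the Euclidean norm, $\|Y\|=(\mathbb E|Y|^2)^{1/2}$, and $\mathsf S$ for differential entropy. All laws have finite second moments. The letter $C$ denotes universal constants that may change from line to line. We use the following facts.

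**(F1)** If $\phi\ge0$ has a $K$-Lipschitz gradient, then $|\nabla\phi|^2\le2K\phi$, so $\sqrt\phi$ is $\sqrt{K/2}$-Lipschitz. This applies to $\mathcal E(\cdot,q)$ and $\mathcal F(\cdot,0,q)$. Taking an infimum over $q$ shows that $\sqrt f$ is also $\sqrt{K/2}$-Lipschitz.

Applied to $\phi(\theta,x)=\mathcal E(\theta,\mathcal N(x,I))$, it gives $\|\nabla\mathcal E\|_q^2\le2K\mathcal E+(1+K)^2d_x$ at $q=\mathcal N(x,I)$. Since $e^{\ell(\theta,\cdot)}$ is integrable, $\phi$ is unbounded in $x$. Hence Assumption 2 forces $\lambda\le K$.

**(F2)** Gibbs' inequality states that $\int\psi\,dq\le\int\log(q/p)\,dq+\log\int e^\psi p$ for any positive function $p$. For a law $q$ on $\mathbb R^k$, this and the Gaussian log Sobolev inequality give

$$\int|u|^2dq\le4\mathsf{KL}(q,\varphi)+2k,\qquad\Big|\int u\,dq\Big|^2\le2\mathsf{KL}(q,\varphi)\le\int|u+\nabla\log q|^2dq.$$

**(F3)** The entropy $\mathsf S$ is upper semicontinuous in $\mathsf W_2$ and bounded above in terms of the second moment. A law on $\mathbb R^d$ that is a convolution with $\mathcal N(0,I/K)$ has Fisher information at most $Kd$. For two such laws, the HWI inequality (Otto and Villani, 2000) gives $|\mathsf S(\mu)-\mathsf S(\mu')|\le\sqrt{Kd}\,\mathsf W_2(\mu,\mu')$.

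**(F4)** (Ambrosio et al., 2005, Theorems 8.2.1 and 8.3.1, and Chapter 10.) Let a weakly continuous curve $\nu_t$ solve $\partial_t\nu_t+\nabla\cdot(\nu_tv_t)=0$ with $\iint|v_t|^2d\nu_t\,dt<\infty$. We call $v_t$ its velocity. Its $\mathsf W_2$-speed is at most $\|v_t\|_{L^2(\nu_t)}$, and the $\nu_t$ are the marginals of a random solution of $\dot y=v_t(y)$. If the Fisher information of $\nu_t$ is bounded, then $\mathsf S(\nu_t)$ is absolutely continuous with derivative $-\int\langle v_t,\nabla\nu_t\rangle$.

**(F5)** (Föllmer's theorem; see Léonard, 2012.) Let $\mathbb P$ be the law of an initial variable and an independent Brownian motion $W$ on a bounded time interval. If $\mathsf{KL}(\mathbb Q,\mathbb P)<\infty$, there is an adapted process $u$ such that $W-\int u\,ds$ is a $\mathbb Q$-Brownian motion and

$$\mathsf{KL}(\mathbb Q,\mathbb P)=\mathsf{KL}(\mathbb Q_0,\mathbb P_0)+\tfrac12\mathbb E_{\mathbb Q}\int|u_s|^2ds.$$

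## Appendix B. Related Work

The closest bound for a discrete kinetic algorithm is that of Valsecchi Oliva and Akyildiz (2024, Theorem 1). Their scheme adds noise to the parameter, following Akyildiz et al. (2025), and has no gradient correction. Under $\lambda$-strong concavity they obtain a rate of order $\lambda/\sqrt K$, and hence about $(K/\lambda)^{3/2}\sqrt{d_x/\epsilon}$ steps. In that setting Theorem 1 saves a factor $\sqrt{K/\lambda}$. Their particle error for $|\theta-\theta^*|^2$ is, however, smaller by a factor $K/\lambda$ than the one implied by our bound. The $\sqrt n$ scaling below comes from this line of work.

Correcting the entropy by the derivative of a squared Wasserstein distance is due to Lu (2026). Monmarché (2026a) extended this to displacement-convex mean-field energies. Li and Lu (2026) treated semiconvex potentials whose negative curvature is smaller than the Talagrand constant. Our Lemma 8 is their second-order inequality; see also Mitra et al. (2026). We give a separate proof because our potential need not be smooth and its Gibbs measure need not be finite. We replace the distance to equilibrium by a Moreau envelope, a device familiar from weakly convex optimization (Davis and Drusvyatskiy, 2019).

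Applying a log Sobolev inequality to conditional laws of particles follows Chen et al. (2022). Wang (2025) and Monmarché (2026b) relate mean-field Łojasiewicz inequalities to particle log Sobolev inequalities for other classes of systems. Deriving tail bounds by conditioning on an event goes back to Marton (1986).

## Appendix C. A Log Sobolev Inequality for $\mathcal E$ Passes to Half of the Particles

Fix $n\ge1$. For $z=(z^0,z^1,\dots,z^n)\in\mathbb R^{d+nd_x}$, define

$$V(z):=-\sum_{i=1}^n\ell(z^0/\sqrt n,z^i).$$

Then $\nabla V$ is $K$-Lipschitz and $V+\frac\kappa2|\cdot|^2$ is convex.

Call a random tuple $(\theta,\zeta,X^1,\dots,X^N)$, with $N\ge2n$, *admissible* if:

- $\zeta\sim\mathcal N(0,I_d/K)$ is independent of the other variables;
- the joint law is invariant under permutations of the $X^i$;
- $Z:=(\sqrt n\,\theta+\zeta,X^1,\dots,X^n)$ has finite entropy.

We then call $\mu=\mathrm{Law}(Z)$ admissible as well, and write $\mu^0=\mathrm{Law}(Z^0)$. Put

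$$\tilde\theta:=Z^0/\sqrt n,\qquad g^i:=\nabla_\theta\ell(\tilde\theta,X^i),\qquad\bar g_k:=\frac1k\sum_{i\le k}g^i,\qquad q^k:=\mathrm{Law}(X^k\,|\,\tilde\theta,X^1,\dots,X^{k-1}).$$

Define $I(\mu):=\|\nabla\log\mu(Z)+\nabla V(Z)\|^2$ and

$$\Phi(\mu):=\int V\,d\mu-\mathsf S(\mu)+\mathsf S(\mu^0)=\sum_{k=1}^n\mathbb E\,\mathcal E(\tilde\theta,q^k)\ \ge\ n\,\mathbb E\,\mathcal E(\tilde\theta,q^1)\ \ge\ 0.\tag{3}$$

The equality is the chain rule for entropy. The first inequality holds because conditioning reduces entropy.

**Lemma 3.** *For an admissible tuple, $n\|\bar g_n-\bar g_N\|^2\le\|g^1\|^2\le4K\Phi(\mu)/n+2Kd$.*

*Proof.* Let $v=\|g^1\|^2$ and $v'=\mathbb E\langle g^1,g^2\rangle$. Exchangeability gives $\|\bar g_n-\bar g_N\|^2=(v-v')(1/n-1/N)$. Since $\|\bar g_N\|^2\ge0$, we have $v'\ge-v/(N-1)$. The first inequality follows.

For the second, we use $\ell(\theta+b,x)\ge\ell(\theta,x)+\langle b,\nabla_\theta\ell\rangle-K|b|^2/2$ and $p_{\theta+b}(y)\le1$ to get

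$$\int e^{\ell+\langle b,\nabla_\theta\ell\rangle}dx\le e^{K|b|^2/2}.$$

Averaging over $b\sim\mathcal N(0,I/(2K))$ gives $\int e^{\ell+|\nabla_\theta\ell|^2/(4K)}dx\le2^{d/2}$. Now apply Gibbs' inequality to $q^1$ and use (3). ∎

**Proposition 4.** *For an admissible tuple with $I(\mu)<\infty$,*

$$\|\nabla_{z^0}V(Z)\|^2\le I(\mu)+2Kd,\tag{4}$$

$$\sqrt{2\lambda\Phi(\mu)}\le\sqrt{I(\mu)}+4\sqrt{Kd}+2K\sqrt n\,\|\mathrm{dist}(\theta,\Theta)\|.\tag{5}$$

*Proof.* Split $I(\mu)=I_0+\dots+I_n$ according to the blocks of $z$. Expanding the square and integrating by parts,

$$I_0\ge\|\nabla_{z^0}V\|^2-2\,\mathbb E\Delta_{z^0}V\ge\|\nabla_{z^0}V\|^2-2Kd.$$

This proves (4). Note that $\|\nabla_{z^0}V\|^2=n\|\bar g_n\|^2$.

Fix $k\le n$. Exchanging particle $k$ with each of the particles $n+1,\dots,2n$ gives

$$\int\nabla_\theta\ell(\tilde\theta,\cdot)\,dq^k=\mathbb E\Big[\frac1n\sum_{j=n+1}^{2n}g^j\,\Big|\,\tilde\theta,X^1,\dots,X^{k-1}\Big].$$

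By Jensen's inequality and exchangeability, the second moment of this vector is at most $\|\bar g_n\|^2$.

Next, $\nabla\log q^k(X^k)-\nabla_x\ell(\tilde\theta,X^k)$ is the conditional expectation of $\nabla_{z^k}(\log\mu+V)(Z)$ given $Z^0,\dots,Z^k$. Its second moment is therefore at most $I_k$. Summing over $k$,

$$\sum_{k=1}^n\mathbb E\|\nabla\mathcal E(\tilde\theta,q^k)\|_{q^k}^2\le I(\mu)+2Kd.$$

The map $\theta\mapsto\|\nabla\mathcal E(\theta,q)\|_q$ is $K$-Lipschitz. Apply Assumption 2 at a point of $\Theta$ nearest to $\tilde\theta$, and use (F1) and $\lambda\le K$. This gives

$$\sqrt{2\lambda\mathcal E(\tilde\theta,q^k)}\le\|\nabla\mathcal E(\tilde\theta,q^k)\|_{q^k}+2K\,\mathrm{dist}(\theta,\Theta)+2K|\zeta|/\sqrt n.$$

Minkowski's inequality, (3) and $\|\zeta\|^2=d/K$ now give (5). ∎

Set

$$\alpha:=\kappa+\tfrac12\gamma_-\gamma_+,\qquad\rho:=\Big(2+\frac{5\alpha}{4\lambda}\Big)^{-1},$$

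and define the Moreau envelope

$$\Psi(\mu):=\inf_{\sigma\text{ admissible}}\Big\{\Phi(\sigma)+\frac\alpha2\mathsf W_2^2(\mu,\sigma)\Big\}.$$

On admissible laws, $0\le\Psi\le\Phi$. Because $\Phi\ge0$, the function $\sqrt\Psi$ is $\sqrt{\alpha/2}$-Lipschitz in $\mathsf W_2$.

**Proposition 5.** *Suppose that $n\alpha\ge K$. If $\Theta\ne\mathbb R^d$, suppose also that $\alpha/K$ exceeds a sufficiently large universal constant. Then every admissible tuple with $\theta\in\Theta$ almost surely satisfies*

$$\Phi(\mu)-\Psi(\mu)\ge\rho\,\Phi(\mu)-\frac{CK}\alpha\Big(d+\frac{\Phi(\mu)}n\Big).$$

*Proof.* As in Otto and Villani (2000), we construct a competitor by running an overdamped diffusion. Starting from the given tuple, solve

$$d\theta_s=\frac1N\sum_{i\le N}\nabla_\theta\ell(\theta_s,X^i_s)\,ds,\quad dX^i_s=\nabla_x\ell(\theta_s,X^i_s)\,ds+\sqrt2\,dB^i_s,\quad d\zeta_s=-K\zeta_s\,ds+\sqrt2\,dB^0_s$$

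up to time $s_*=8/(9\alpha)$, with new independent Brownian motions. Then $dZ_s=(-\nabla V(Z_s)+e_s)\,ds+\sqrt2\,dB_s$. The error $e_s$ collects the term $-K\zeta_s$, the change from $\theta_s$ to $\tilde\theta_s$, and the change from $N$ to $n$ particles. Thus

$$\|e_s\|\le3K\|\zeta_s\|+\sqrt n\,\|\bar g_n-\bar g_N\|.$$

By Lemma 6 below, $\sigma_s=\mathrm{Law}(Z_s)$ has finite entropy, so the tuple remains admissible. Write $\Phi_s=\Phi(\sigma_s)$, $I_s=I(\sigma_s)$ and $\delta_s=\|e_s\|+\sqrt{Kd}$. The same lemma shows that $\sigma_s$ has speed at most $\sqrt{I_s}+\|e_s\|$ and, together with (F3), that

$$\dot\Phi_s\le-I_s+\delta_s\sqrt{I_s}+\delta_s^2\le-\tfrac{19}{20}I_s+6\delta_s^2.\tag{6}$$

Lemma 3 gives $\delta_s^2\le CK(d+\Phi_s/n)$. Since $Ks_*/n\le1$, Grönwall's inequality applied to (6) gives $\delta_s^2\le Cb$ on $[0,s_*]$, where $b:=K(d+\Phi_0/n)$.

Let $J=\int_0^{s_*}I_s\,ds$. The speed bound and (6) yield

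$$\frac\alpha2\mathsf W_2^2(\mu,\sigma_{s_*})\le\frac49\cdot\frac{21}{20}J+\frac{Cb}\alpha,\qquad\frac{19}{40}J\le\frac12(\Phi_0-\Phi_{s_*})+\frac{Cb}\alpha.$$

Therefore

$$\Psi(\mu)\le\frac12(\Phi_0+\Phi_{s_*})-\frac J{120}+\frac{Cb}\alpha.\tag{7}$$

Put $D_s=K^2n\|\mathrm{dist}(\theta_s,\Theta)\|^2$. By (5), $2\lambda\Phi_s\le\frac{19}{18}I_s+C(b+D_s)$. Then (6) gives $\dot\Phi_s\le-\frac95\lambda\Phi_s+C(b+D_s)$, so

$$\Phi_{s_*}\le e^{-8\lambda/(5\alpha)}\Phi_0+\frac{Cb}\alpha+C\int_0^{s_*}D_s\,ds.\tag{8}$$

If $\Theta=\mathbb R^d$, then $D_s=0$. Otherwise, (4) gives $\sqrt n\,\|\dot\theta_s\|\le\sqrt{I_s}+3\delta_s$. Since $\theta_0\in\Theta$,

$$\int_0^{s_*}D_s\,ds\le C(K/\alpha)^2(J+b/\alpha).$$

When $\alpha/K$ is large, the term $-J/120$ in (7) absorbs this multiple of $J$. In both cases, (7), (8) and $e^{-x}\le1/(1+x)$ give $\Psi(\mu)\le(1-\rho)\Phi_0+Cb/\alpha$. ∎

## Appendix D. Proof of Theorem 1

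The proof has four steps.

- **Step 1.** We condition MPD on an event and write half of it as a perturbed kinetic Langevin diffusion.
- **Step 2.** We prove a differential inequality for a Lyapunov function.
- **Step 3.** We apply Grönwall's inequality.
- **Step 4.** We choose the event.

For $M<\infty$, take $n=\lfloor M/2\rfloor$. For $M=\infty$, take $n$ large, replace $M$ by $2n$ in $\varepsilon$ and $\beta$, and let $n\to\infty$ at the end.

The definition of $r$ gives $r\le\sqrt\lambda/8$ and $\gamma_-r\le\min\{\lambda/2,\alpha/4\}$. For $c$ small, we therefore have

$$n\alpha\ge K,\qquad Kh^2\le\beta\le1,\qquad d\le2n\varepsilon,\qquad r\le\sqrt K/8.\tag{9}$$

### D.1 Proof of Step 1

Fix $T\ge0$. Let $A\subseteq\{\tau\ge T\}$ be an event of positive probability that is determined by the algorithm up to a finite time and is invariant under relabelling of the particles. If $M=\infty$, we only use the sure event.

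In Steps 1–3, all laws and expectations are under $\mathbb Q=\mathbb P(\cdot\,|A)$. The particles remain exchangeable and square-integrable under $\mathbb Q$. Let $\Lambda:=\mathsf{KL}(\mathbb Q,\mathbb P)=-\log\mathbb P(A)$. By (F5), the Brownian motions $W^i$ acquire drifts $u^i$ with $\int\sum_i\|u^i_t\|^2dt\le2\Lambda$.

Introduce an independent stationary process

$$d\zeta_t=\omega_t\,dt,\qquad d\omega_t=(-K\zeta_t-\gamma_\theta\omega_t)\,dt+\sqrt{2\gamma_\theta}\,dW^0_t,$$

so that $(\zeta_t,\omega_t)\sim\mathcal N(0,I/K)\otimes\mathcal N(0,I)$. Define

$$Z_t=(\sqrt n\,\theta_t+\zeta_t,X^1_t,\dots,X^n_t),\qquad P_t=(\sqrt n\,m_t+\omega_t,U^1_t,\dots,U^n_t).$$

With $\Gamma=\mathrm{diag}(\gamma_\theta I_d,\gamma_xI_{nd_x})$ and a $\mathbb Q$-Brownian motion $\tilde W$,

$$dZ_t=P_t\,dt,\qquad dP_t=(-\nabla V(Z_t)-\Gamma P_t+e_t)\,dt+\sqrt{2\Gamma}\,d\tilde W_t,\tag{10}$$

where

$$\begin{aligned}
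e^0_t&=-K\zeta_t+\sqrt n\Big[\frac1M\sum_{i\le M}\nabla_\theta\ell(\bar\theta_t,X^i_{t_-})-\frac1n\sum_{i\le n}\nabla_\theta\ell(\tilde\theta_t,X^i_t)\Big],\\
e^i_t&=\nabla_x\ell(\theta_{t_+},X^i_{t_-})-\nabla_x\ell(\tilde\theta_t,X^i_t)+\sqrt{2\gamma_x}\,u^i_t.
\end{aligned}$$

Let $\nu_t=\mathrm{Law}(Z_t,P_t)$ and $\mu_t=\mathrm{Law}(Z_t)$, and set

$$\Phi_t:=\Phi(\mu_t),\qquad\mathcal K_t:=\mathbb E\,\mathsf{KL}(\mathrm{Law}(P_t|Z_t),\varphi),\qquad\mathcal H_t:=\Phi_t+\mathcal K_t.$$

**The initial value.** At time zero, $\zeta_0$, $\omega_0$ and the collection of particles are independent. The law of the first $n$ particles has relative entropy at most $\Lambda$ with respect to $q_0^{\otimes n}$. Since $\zeta_0$ is centred, it increases $\mathbb EV$ by at most $K\|\zeta_0\|^2/2=d/2$. By exchangeability,

$$\mathcal H_0\le n\,\mathbb E\hat{\mathcal F}_0+\Lambda+d/2.\tag{11}$$

In particular, $\nu_0$ has finite entropy. By Lemma 6 so does every $\nu_t$, and hence every $\mu_t$ is admissible.

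**What $\mathcal H_t$ controls.** Let $\hat q_t=\mathrm{Law}(X^1_t,U^1_t|\tilde\theta_t)$. Subadditivity of entropy gives

$$\mathcal H_t\ge n\,\mathbb E\mathcal F(\tilde\theta_t,0,\hat q_t)+\mathsf{KL}(\mathrm{Law}(P^0_t),\varphi).$$

By (F1) and (F2),

$$\sqrt{n\,\mathbb Ef(\theta_t)}\le\sqrt{n\,\mathbb E\mathcal F(\theta_t,0,\hat q_t)}\le\sqrt{\mathcal H_t}+\sqrt{d/2},\qquad n\|m_t\|^2\le4\mathcal H_t+d.\tag{12}$$

**The perturbation.** Let $\mathcal H^*_t=\sup_{s\in[t_-,t_+]}\mathcal H_s$. By (F2),

$$n\|m_s\|^2+n\|U^1_s\|^2\le\|P_s\|^2\le4\mathcal H_s+2(d+nd_x).$$

Integrating the velocities over one step, and using $|\bar\theta_t-\theta_{t_-}|\le h|m_{t_-}|$, gives

$$n\big(\|\bar\theta_t-\theta_t\|^2+\|\theta_{t_+}-\theta_t\|^2+\|X^1_{t_-}-X^1_t\|^2\big)\le Ch^2(\mathcal H^*_t+d+nd_x).$$

The remaining contributions to $e_t$ come from $\zeta_t$, from $u_t$, and from $\sqrt n(\bar g_M-\bar g_n)$. Lemma 3 bounds the last of these; when $M=\infty$, let $N\to\infty$ in that lemma. Write $\delta_t:=\|e_t\|+\sqrt{Kd}$. Using (9), we obtain

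$$\mathcal R_t:=\frac1{\gamma_-}\Big(\delta_t^2+\frac{K\mathcal H_t}n\Big)\le Cr\,(n\varepsilon+\beta\mathcal H^*_t)+C\frac{\gamma_x}{\gamma_-}\sum_i\|u^i_t\|^2.\tag{13}$$

### D.2 Proof of Step 2

Let $G_t=P_t+\nabla_p\log\nu_t(Z_t,P_t)$, and define $j_t\ge0$ by $\gamma_-j_t^2=\mathbb E\langle G_t,\Gamma G_t\rangle$. By (F2),

$$\|\mathbb E[P_t|Z_t]\|^2\le2\mathcal K_t\le\|G_t\|^2\le j_t^2,\qquad\|\Gamma G_t\|^2\le\gamma_-\gamma_+j_t^2.$$

The curve $\mu_t$ has velocity $\mathbb E[P_t|Z_t]$, so its speed is at most $\sqrt{2\mathcal K_t}$. By Lemma 6, $\nu_t$ has velocity $(P_t,a_t)$, where

$$a_t=-\nabla V(Z_t)-\Gamma G_t+\mathbb E[e_t|Z_t,P_t].$$

**Dissipation.** Up to a constant, $\mathcal H_t=\mathbb E[V(Z_t)+\frac12|P_t|^2]-\mathsf S(\nu_t)+\mathsf S(\mu^0_t)$. By Lemma 6 and $\mathbb E[\nabla_p\log\nu_t|Z_t]=0$, the first two terms together have derivative $\mathbb E\langle e_t-\Gamma G_t,G_t\rangle$. By (F3), the last has derivative at most $\sqrt{Kd}\,j_t$. So $\mathcal H_t$ is absolutely continuous and

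$$\dot{\mathcal H}_t\le-\gamma_-j_t^2+\delta_tj_t\le\mathcal R_t.\tag{14}$$

This does not use Assumption 2, so it also holds after time $T$.

**The envelope.** Fix an admissible $\sigma$ and put $w(t)=\frac12\mathsf W_2^2(\mu_t,\sigma)$. Lemma 8, the semiconvexity of $V$ and (F3) give, in the sense of distributions,

$$\ddot w\le2\mathcal K_t+\Phi(\sigma)-\Phi_t+\kappa w+\big(\sqrt{\gamma_-\gamma_+}\,j_t+\delta_t\big)\sqrt{2w}.$$

By Young's inequality, the last term is at most $\frac12\gamma_-\gamma_+w+(j_t+\delta_t/\gamma_-)^2$. Thus $\psi_\sigma:=\Phi(\sigma)+\alpha w$ satisfies

$$\ddot\psi_\sigma\le\alpha(\psi_\sigma+b_t),\qquad b_t:=-\Phi_t+j_t^2+(j_t+\delta_t/\gamma_-)^2.\tag{15}$$

The function $b_t$ is locally integrable and does not depend on $\sigma$.

We claim that $\Psi_t:=\Psi(\mu_t)=\inf_\sigma\psi_\sigma(t)$ also satisfies (15). After subtracting a solution of $\ddot\chi=\alpha(\chi+b_t)$, the inequality reads $\ddot\phi\le\alpha\phi$. For continuous $\phi$, this is equivalent to

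$$\phi(t+s)+\phi(t-s)\le2\cosh(\sqrt\alpha\,s)\,\phi(t)\qquad(0<s<t).$$

The latter property is preserved by infima, which proves the claim.

**The Lyapunov function.** For almost every $t$, define

$$\mathcal L_t:=\mathcal H_t+\frac{\gamma_-}{3\alpha}\dot\Psi_t.$$

The Lipschitz property of $\sqrt\Psi$ gives $|\dot\Psi_t|\le2\sqrt{\alpha\Phi_t\mathcal K_t}$. Since $\gamma_-^2\le2\alpha$, we have $|\mathcal L_t-\mathcal H_t|\le\sqrt{\Phi_t\mathcal K_t}$. Young's inequality and $\rho\le1$ then give

$$\tfrac12\mathcal H_t\le\mathcal L_t\le\tfrac32\mathcal H_t,\qquad\mathcal L_t\le\Big(\frac1\rho+\frac12\Big)(\mathcal K_t+\rho\Phi_t).\tag{16}$$

Combining (14) and (15),

$$\begin{aligned}
\dot{\mathcal L}_t&\le-\frac{\gamma_-}3\big(j_t^2+\Phi_t-\Psi_t\big)+\frac53\delta_tj_t+\frac{\delta_t^2}{3\gamma_-}\\
&\le-\frac{\gamma_-}3\big(\mathcal K_t+\Phi_t-\Psi_t\big)+\frac{9\delta_t^2}{2\gamma_-}.
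\end{aligned}$$

For $t\le T$ we have $\theta_t\in\Theta$ $\mathbb Q$-almost surely, so Proposition 5 applies. Using (16) and $\gamma_-/\alpha\le2/\gamma_-$, we conclude that

$$\dot{\mathcal L}_t\le-r_1\mathcal L_t+C\mathcal R_t\quad\text{on }(0,T),\qquad r_1:=\frac{\gamma_-}{3(1/\rho+1/2)}=\frac{16}{15}\,r.\tag{17}$$

### D.3 Proof of Step 3

By (16), (17) and the continuity of $\mathcal H$, for $t\le T$,

$$\mathcal H_t\le Ce^{-r_1t}\mathcal H_0+C\int_0^te^{-r_1(t-s)}\mathcal R_s\,ds.$$

Choose $T'\in[T+K^{-1/2},T+2K^{-1/2}]$, and take it to be a multiple of $h$ if $h>0$. By (9), this is possible and $r_1(T'-T)\le1$. By (14), the last display then holds up to $T'$ with a larger $C$.

Put $\mathcal B:=n\varepsilon+\gamma_x\Lambda/\gamma_-$. Inserting (13), we get for $t\le T'$

$$\mathcal H_t\le C\phi_t+C\beta r\int_0^te^{-r_1(t-s)}\mathcal H^*_s\,ds,\qquad\phi_t:=e^{-rt}\mathcal H_0+\mathcal B.$$

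Let $S=\sup_{t\le T'}\mathcal H_t/\phi_t$, which is finite. For $s<t\le T'$ we have $\mathcal H^*_s\le Se^{rh}e^{r(t-s)}\phi_t$. Since $r_1-r=r/15$ and $rh\le1$, it follows that $S\le C+C\beta S$. For $c$ small, this gives

$$\mathcal H_t\le C\big(e^{-rt}\mathcal H_0+\mathcal B\big),\qquad t\le T'.\tag{18}$$

We also have

$$\mathcal H_t\le(1+C\beta)\mathcal H_0+C\mathcal B,\qquad t\le T'.\tag{19}$$

Indeed, (18) implies this when $rt$ exceeds a universal constant. For smaller $t$, integrate (14) and bound $\mathcal R_s$ using (13) and (18).

### D.4 Proof of Step 4

**Part (a).** Take $T=t$ and $A=\{\tau\ge t\}$, so that $\Lambda=0$. The claim follows from (9), (11), (12) and (18).

**Part (b).** For $M=\infty$ the event is deterministic, and the claim follows from (a). Let $M<\infty$ and $T=t$. The same four estimates show that every event $A$ as in Step 1 satisfies

$$\mathbb E[f(\theta_t)|A]\le C_1\Big(e^{-rt}\,\mathbb E[(\hat{\mathcal F}_0)_+|A]+\varepsilon+\frac{\gamma_x\Lambda}{\gamma_-M}\Big)$$

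with a universal $C_1$. Let $A$ be the event in (b), with $C\ge C_1$. If it has positive probability, its definition forces $u\le\gamma_x\Lambda/(\gamma_-M)$. This is the claimed bound.

**Part (c).** Let $s_0=a/(20\sqrt K)$. By (9), $h\le s_0$ for $c$ small. Fix $T\ge0$ and suppose that

$$A=\{T\le\tau<T+s_0,\ \hat{\mathcal F}_0\le(1-a)R\}$$

has positive probability. On $A$, either $\theta_\tau\in\partial\Theta$, or $\tau$ is a multiple of $h$ and the segment from $\theta_\tau$ to $\bar\theta_\tau$ meets $\partial\Theta$. Hence

$$\mathrm{dist}(\theta_T,\partial\Theta)\le\int_T^{T+s_0}|m_s|\,ds+h\sum_{kh\in[T,T+s_0]}|m_{kh}|,$$

where the sum is omitted if $h=0$. The $L^2(\mathbb Q)$ norm of the right side is at most $3s_0\sup_{s\le T'}\|m_s\|$.

By (F1), $\sqrt R\le\sqrt{f(\theta_T)}+\sqrt{K/2}\,\mathrm{dist}(\theta_T,\partial\Theta)$. Taking $L^2(\mathbb Q)$ norms and using (12), then (19) and (11),

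$$\begin{aligned}
\sqrt{nR}&\le(1+a/4)\sup_{s\le T'}\sqrt{\mathcal H_s}+C\sqrt d\\
&\le(1+a/4)\sqrt{(1+C\beta)(1-a)nR}+C\sqrt{\mathcal B}\\
&\le(1-a/8)\sqrt{nR}+C\sqrt{\mathcal B}.
\end{aligned}$$

So $\mathcal B\ge a^2nR/C$. Since $\varepsilon\le ca^2R$ with $c$ small, this gives $\Lambda\ge ca^2MR\gamma_-/\gamma_x$ when $M<\infty$. When $M=\infty$ it contradicts $\Lambda=0$, so $A$ is empty. Summing over the at most $1+t/s_0$ intervals needed to cover $[0,t]$ proves (c). ∎

### D.5 Supporting Proofs

**Lemma 6** (Entropy balance). *Let*

$$dY_t=(\mathsf AY_t+\mathsf Bb_t)\,dt+\sqrt2\,\mathsf B\,dW_t\qquad\text{on }[0,T],$$

*where $\mathsf A,\mathsf B$ are constant matrices, $\operatorname{tr}\mathsf A=0$, and $b$ is adapted with $\int\|b_t\|^2dt<\infty$. Suppose that $Y_0$ is square-integrable with finite entropy. Then $\nu_t=\mathrm{Law}(Y_t)$ has finite entropy. The weak score $\xi_t=\mathsf B^\top\nabla\log\nu_t(Y_t)$ exists for almost every $t$, satisfies $\int\|\xi_t\|^2dt<\infty$, and*

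$$\mathsf S(\nu_t)-\mathsf S(\nu_0)=\int_0^t\mathbb E\langle\xi_s-b_s,\xi_s\rangle\,ds.\tag{20}$$

*The curve $\nu_t$ has velocity $\mathsf AY_t+\mathsf B(\mathbb E[b_t|Y_t]-\xi_t)$.*

*Proof.* Let $Y^\epsilon_t=Y_t+\epsilon e^{t\mathsf A}N$, with $N$ an independent standard Gaussian. This process satisfies the same equation, and its law $\nu^\epsilon_t$ has Fisher information bounded on $[0,T]$. Itô's formula gives the stated velocity for $\nu_t^\epsilon$. Then (F4) and $\operatorname{tr}\mathsf A=0$ give (20) for $\nu^\epsilon_t$ and its score $\xi^\epsilon_t$.

Convolution increases entropy. Hence (20) and (F3) bound $|\mathsf S(\nu^\epsilon_t)|$ and $\int\|\xi^\epsilon_t\|^2dt$ uniformly in $\epsilon\le1$. By upper semicontinuity, $\mathsf S(\nu^\epsilon_t)\to\mathsf S(\nu_t)$. Fatou's lemma and lower semicontinuity of Fisher information show that $\xi_t$ exists and is square-integrable in time.

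Now $\xi^\epsilon_t=\mathbb E[\xi_t|Y^\epsilon_t]$. This converges to $\xi_t$ in $L^2$, as one sees by approximating $\xi_t$ with bounded Lipschitz functions of $Y_t$. Since $\|\xi^\epsilon_t\|\le\|\xi_t\|$, dominated convergence gives (20). Itô's formula gives the velocity of $\nu_t$. ∎

The next inequality is a consequence of the dynamic formulation of entropic transport (Gentil et al., 2017). We include its short proof.

**Lemma 7.** *Let $s\ne0$, and let $X,Y$ be square-integrable. Suppose that $\mathsf S(Y)$ and $L:=\mathbb E\,\mathsf{KL}(\mathrm{Law}(X|Y),\mathcal N(Y,s^2I))$ are finite. Then*

$$\tfrac12\mathsf W_2^2(\mathrm{Law}(X),\mathrm{Law}(Y))\le s^2L+\tfrac{s^2}2\big(\mathsf S(X)-\mathsf S(Y)\big).$$

*Proof.* Join $Y$ to $X$ by a Brownian bridge with variance parameter $s^2$. By (F5), the resulting process solves $dY_t=b_t\,dt+|s|\,dW_t$ on $[0,1]$, with $\frac12\int\|b_t\|^2dt=s^2L$. By Lemma 6, its law $\nu_t$ has velocity $v_t=\mathbb E[b_t|Y_t]-\frac{s^2}2\nabla\log\nu_t$. Therefore

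$$\|b_t\|^2\ge\|v_t\|^2+s^2\,\mathbb E\langle v_t,\nabla\log\nu_t\rangle=\|v_t\|^2-s^2\tfrac d{dt}\mathsf S(\nu_t).$$

Integrate over $[0,1]$ and use (F4). ∎

**Lemma 8** (cf. Li and Lu, 2026). *Let $\nu_t=\mathrm{Law}(Z_t,P_t)$ have finite entropy and a square-integrable velocity of the form $(P_t,a_t)$. Define $\mu_t$ and $\mathcal K_t$ as in Step 1. Let $\sigma$ have finite entropy, and let $Y_t\sim\sigma$ be the image of $Z_t$ under the optimal transport map. Then $w(t)=\frac12\mathsf W_2^2(\mu_t,\sigma)$ satisfies, in the sense of distributions,*

$$\ddot w\le2\mathcal K_t+\mathsf S(\mu_t)-\mathsf S(\sigma)+\mathbb E\langle a_t,Z_t-Y_t\rangle.$$

*Proof.* The statement involves only time marginals. By (F4), we may therefore assume that $\dot Z_t=P_t$ and $\dot P_t=a_t$ along paths.

We have $w(t)=\inf_{Y\sim\sigma}\frac12\|Z_t-Y\|^2$. Each function in this infimum has second derivative $\|P_t\|^2+\mathbb E\langle a_t,Z_t-Y\rangle$, which is bounded by an integrable function independent of $Y$. So $w$ is the sum of a concave function and a function with integrable second derivative. The singular part of $\ddot w$ is thus nonpositive, and it suffices to bound symmetric second differences at almost every $t$.

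For almost every $t$ we have $Z_{t+s}=Z_t+sP_t+\frac{s^2}2a_t+o(s^2)$ in $L^2$. Fix such a $t$ and drop it from the notation. Let $Y^s\sim\sigma$ be the optimal image of $Z+sP$. As $s\to0$, the couplings $(Z,Y^s)$ are asymptotically optimal. The optimal coupling is unique and induced by a map, so $Y^s\to Y$ in $L^2$. Hence

$$w(t+s)\le\tfrac12\mathsf W_2^2(\mathrm{Law}(Z+sP),\sigma)+\tfrac{s^2}2\mathbb E\langle a,Z-Y\rangle+o(s^2).$$

Apply Lemma 7 with $X=Z+sP$. Since $Y$ is a function of $Z$, convexity of relative entropy gives

$$s^2L\le s^2\,\mathbb E\,\mathsf{KL}(\mathrm{Law}(X|Z),\mathcal N(Y,s^2I))=w(t)+s\,\mathbb E\langle P,Z-Y\rangle+s^2\mathcal K.$$

By (F3), $\mathsf S(Z+sP)\le\mathsf S(\mu)+o(1)$. Thus, for both signs of $s$,

$$w(t+s)\le w(t)+s\,\mathbb E\langle P,Z-Y\rangle+\frac{s^2}2\Big[2\mathcal K+\mathsf S(\mu)-\mathsf S(\sigma)+\mathbb E\langle a,Z-Y\rangle\Big]+o(s^2).$$

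Adding the inequalities for $s$ and $-s$ completes the proof. ∎
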